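# Extrapolation Needs No Oracle: Sharp Limits for Forecasting Verifier-Based Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Pass@k presumes a perfect verifier, whereas deployed systems select responses with learned real-valued scores. We ask how far their accuracy at $k$ attempts can be forecast from $b<k$ scored responses on each of $M$ tasks, with no assumption on the scores. A task is then an arbitrary probability law, and some functions of a single score sum cannot be extrapolated by even one attempt. We prove that the standard selection rules escape this obstruction. Let $H=b\min\{b,\log M\}$. For best-of-$k$, and for weighted voting over a fixed answer set, the minimax error lies between $ce^{-CH/k}$ and $Ce^{-cH/k}$, as it does for pass@k. Every rule that thresholds $d$ score sums can be forecast to $k\asymp H/(d\log 2d)$, and some cannot be forecast beyond order $\max\{b,H/d\}$. Every order-invariant rule with $s$ bits of memory can be forecast to $k\asymp H/(s^3\log^2H)$. As a consequence, two exchangeable real sequences that agree in law on $b$ terms have $k$-term sums within $Ce^{-cb^2/k}$ in Kolmogorov distance, without any moment condition. All upper bounds come from one construction, a signed combination of bootstraps that duplicate the observed responses.

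## 1 Introduction

Sampling more responses often improves a language model's accuracy (Brown et al., 2024), and evaluators want to predict the improvement before paying for it. For pass@k, the model-free answer is known. Dewasurendra (2026) showed that $b$ attempts per task identify pass@k up to $k\asymp b^2$. Zhang et al. (2026) showed that with $M$ tasks the limit is $k\asymp H$, where

$$H=bJ,\qquad J=\min\{b,\log M\}.$$

Pass@k is only an upper envelope on deployed accuracy. An actual system returns the response with the highest reward (Cobbe et al., 2021), or the answer with the largest total reward (Li et al., 2023). Such curves can level off or decline (Gao et al., 2023), and they determine whether more compute is worthwhile.

The pass@k theory does not cover them. It describes a task by one success probability and approximates one univariate polynomial. Once responses carry scores, a task is an unknown distribution, possibly with heavy tails, atoms, and structure at many scales. No fixed discretization preserves the outcome of a weighted vote. Proposition 1 shows that this additional freedom can destroy extrapolation completely.

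We show that forecasting remains possible when the *selection rule* is simple, however complicated the responses are. Our contributions are:

- **Score sums.** Any rule that thresholds $d$ sums of real scores has minimax error at most $Cd\,e^{-cH/(dk)}$. Best-of-$k$ and weighted voting over a fixed answer set have exactly the pass@k horizon, up to constants.
- **Bounded memory.** Any order-invariant rule computable in one pass with polylogarithmic memory can be forecast to that horizon, up to polylogarithmic factors.
- **Limits.** The worst-case horizon must shrink linearly in the number of sums, and at least linearly in the memory.
- **A common estimator.** The upper bounds use bounded per-task statistics. They therefore give honest finite-sample intervals for populations and for fixed benchmarks.

## 2 Model and Identification

**Observation model.** A response is a point of a standard Borel space $\mathcal Z$. It contains everything the evaluator records, such as the answer, verifier scores, and correctness. A task is a probability law $\mu$ on $\mathcal Z$. We draw $M\ge3$ tasks independently from an unrestricted population $F$ and observe $b$ conditionally iid responses from each.

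A *rule* is a known measurable symmetric function $f:\mathcal Z^k\to[0,1]$, giving the quality of the output selected from $k>b$ responses. The target is

$$\theta_f(F)=\int h_f(\mu)\,dF(\mu),\qquad h_f(\mu)=\mathbb E_\mu f(Z_1,\dots,Z_k).$$

Let $\mathcal R_{M,b}(f)$ be the minimax expected absolute error for this target. Let $D_b(f)$ be the supremum of the target gap over pairs of populations that induce the same law for $b$ responses. Both are controlled by

$$\varepsilon_{M,b}(f)=\inf_g\Big\{\sup_\mu\big|\mathbb E_\mu g(Z_1,\dots,Z_b)-h_f(\mu)\big|+\frac{\|g\|_\infty}{\sqrt M}\Big\}.$$

Averaging $g$ over tasks gives $\mathcal R_{M,b}\le\varepsilon_{M,b}\le1$. Indistinguishable populations have the same mean of $g$, so $D_b\le2\varepsilon_{M,b}$ for every $M$. Throughout, $c$ and $C$ are positive universal constants that may change between occurrences.

Some restriction on the rule is necessary.

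**Proposition 1 (One sum can prevent extrapolation).** *For every $b$ and $\eta>0$, there is a rule with $k=b+1$ that depends only on a sum of real scores and has $D_b(f)\ge1-\eta$.*

The sum can encode all the responses, which can then act as shares of a secret. The proof is in Appendix D.

### 2.1 Rules that compare score sums

A *$d$-score rule* has the form

$$f=\Gamma\big(\mathbf 1\{S_1>y_1\},\dots,\mathbf 1\{S_d>y_d\}\big),\qquad S_l=\sum_{i=1}^k w_l(Z_i).$$

The measurable scores $w_l:\mathcal Z\to\mathbb R$, the thresholds $y_l$, and the map $\Gamma:\{0,1\}^d\to[0,1]$ are arbitrary.

**Theorem 1 (Distribution-free extrapolation).** *Every $d$-score rule satisfies*

$$\varepsilon_{M,b}(f)\le Cd\exp\Big(-\frac{cH}{dk}\Big),\qquad D_b(f)\le Cd\exp\Big(-\frac{cb^2}{dk}\Big).$$

*Proof sketch.* Run the rule on samples in which each distinct response is repeated about $1+t$ times. The target corresponds to $t=0$, and $t\gtrsim k/b$ can be simulated from the data. We smooth each threshold at a random scale determined by the responses. The resulting accuracy is analytic in $t$, with growth bounds that hold uniformly over all score laws. Analytic continuation then recovers $t=0$. Appendices A and B give the full proof.

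*Best-of-$k$* returns the highest-scoring response, whose quality may be any number in $[0,1]$. *Weighted voting* over $m\ge2$ possible answers returns the answer of largest total weight. Both break ties uniformly.

**Corollary 1 (The horizon with an arbitrary verifier).** *For best-of-$k$,*

$$ce^{-CH/k}\le\mathcal R_{M,b}\le Ce^{-cH/k}.$$

*For weighted voting, the same lower bound holds and the upper bound is $Cme^{-cH/(mk)}$. Thus, with $m$ fixed, either accuracy can be forecast with vanishing worst-case error exactly when $k=o(H)$.*

The simplest case of Theorem 1 is a general statement about sums.

**Corollary 2 (Exchangeable sums).** *Let $(X_i)$ and $(X_i')$ be infinite exchangeable real sequences whose first $b$ terms have the same joint law. For every $k$,*

$$\sup_y\Big|\Pr\Big\{\sum_{i\le k}X_i>y\Big\}-\Pr\Big\{\sum_{i\le k}X'_i>y\Big\}\Big|\le Ce^{-cb^2/k}.$$

The scale $k\asymp b^2$ is already sharp for Bernoulli sequences (Dewasurendra, 2026, Corollary 1). By Proposition 1, the same two sums can be nearly singular in total variation at $k=b+1$.

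### 2.2 Rules with bounded memory

An *$s$-bit rule* is a rule computed by a deterministic program that reads the responses once and has at most $2^s$ states, where $s\ge1$ is an integer. Its updates are arbitrary measurable maps and may depend on the step. Only the final output must be invariant to the order of the responses.

**Theorem 2 (Small memory permits extrapolation).** *Every $s$-bit rule satisfies*

$$\varepsilon_{M,b}(f)\le Ck\exp\Big(-\frac{cH}{s^3k\log 2k}\Big).$$

The bound does not depend on the size of the response space. In particular, polylogarithmic memory permits identification up to $k=b^{2-o(1)}$.

*Proof sketch.* Small memory forces many small groups of responses to be interchangeable. After reading $O(s^3)$ random responses, we use these exchanges to summarize a constant fraction of the others by $O(s)$ integer sums. Logarithmically many rounds determine the output. The continuation argument applies to such sums. See Appendix C.

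## 3 Honest Inference

The dependence on the rule's complexity cannot be removed.

**Theorem 3 (Limits for complex rules).** *For every $\eta\in(0,1/4)$ there is a constant $C_\eta$ with the following property. If $k\ge C_\eta\max\{b,H/d\}$, some rule $f$ that is both a $d$-score rule and a $d$-bit rule admits populations $F,G$ with*

$$\theta_f(F)\ge1-\eta,\qquad\theta_f(G)\le\eta,$$

*whose response banks are within total variation $\eta$. The bank laws coincide when $\log M\ge b$.*

The two-point inequality gives $\mathcal R_{M,b}(f)\ge1/2-2\eta$. By a change of measure and a union bound, any interval with coverage $1-\alpha$ has length at least $1-2\eta$ with probability at least $1-2\alpha-\eta$ under $F$. Both conclusions extend to adaptive policies that use at most $M$ tasks and $b$ responses per task, since the full bank can simulate them.

For $d\le J$, Theorems 1 and 3 determine the worst-case horizon of $d$-score rules to within a factor $O(\log 2d)$.

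### 3.1 A signed bootstrap

**Duplicating responses.** Given responses $z=(z_1,\dots,z_n)$ and nonnegative integers $x_1,\dots,x_n$ summing to $k$, write $f_z(x)$ for the value of $f$ on $x_i$ copies of each $z_i$. Define

$$B_jf(z_1,\dots,z_j)=\binom{k-1}{j-1}^{-1}\sum_{\substack{x_1+\dots+x_j=k\\x_i\ge1}}f_z(x).$$

This stretches $j$ responses into a sample of size $k$. It is usually badly biased. We cancel the bias by combining different values of $j$.

**A complexity measure.** Let $\Omega=\{x\in\mathbb Z_{\ge0}^{2k}:\sum_ix_i=k\}$. For $v\in\mathbb C^{2k}$, put $e_v(x)=\exp\{\mathrm i\sum_iv_i(x_i-\frac12)\}$. For $\varphi:\Omega\to\mathbb C$ and $\lambda\ge0$, define

$$\|\varphi\|_\lambda=\inf\Big\{\sum_l|a_l|:\ \varphi=\sum_la_le_{v_l}\text{ on }\Omega,\ \|\operatorname{Im}v_l\|_2\le\lambda\Big\}.$$

For a rule, set $\|f\|_\lambda=\sup_{z\in\mathcal Z^{2k}}\|f_z\|_\lambda$. At $\lambda=0$ this is a Fourier $\ell_1$ norm in the multiplicities. The representation may change with $z$, and the estimator never needs to find it.

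**Theorem 4 (Transfer).** *Suppose a rule satisfies $\|f\|_\lambda\le A\lambda^{-p}$ for all $0<\lambda\le1$, where $A\ge1$ and $p\ge0$ is an integer. There are real coefficients $\beta_1,\dots,\beta_b$, depending only on $M,b,k,p$, such that $g=\sum_{j\le b}\beta_jB_jf$ obeys*

$$\sup_\mu|\mathbb E_\mu g-h_f(\mu)|+\frac{\|g\|_\infty}{\sqrt M}\le C^{p+1}A\,e^{-cH/k}.\tag{1}$$

**Intervals.** Suppose a statistic $g$ makes the left side of (1) at most $\varepsilon$, and let $\bar g$ be its average over tasks. By Hoeffding's inequality,

$$\bar g\pm\varepsilon\big(1+\sqrt{2\log(2/\alpha)}\big)$$

covers $\theta_f(F)$ with probability at least $1-\alpha$. For fixed tasks $\mu_1,\dots,\mu_M$, it covers $M^{-1}\sum_ih_f(\mu_i)$ with the same probability.

## 4 Related Work and Limitations

**Forecasting repeated inference.** Dewasurendra (2026), Singh and Singh (2026), and Zhang et al. (2026) study pass@k from binary outcomes. Liu (2026) derives moment bounds for binary majority voting. For symmetric laws on bit strings, Bogdanov et al. (2019) prove a quadratic extension of indistinguishability, which is a binary relative of Corollary 2. For continuous rewards, Yano et al. (2026) analyze best-of-$k$ through extreme-value approximations. Sarkar and Baichoo (2026) certify curves by generating paths that reach the target budget. We know of no earlier sharp horizon for selection with unrestricted real scores.

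**Sources of the techniques.** The logarithmic gain from additional tasks appears in species extrapolation (Orlitsky et al., 2016). Combining complex interpolation with duality follows Moitra and Saks (2013) and Polyanskiy and Wu (2019). The estimator has antecedents in the Bayesian bootstrap (Rubin, 1981), extrapolated bootstraps (Bickel and Yahav, 1988), and simulation-extrapolation (Cook and Stefanski, 1994).

Separating large and small summands is classical (Le Cam, 1965; Servedio, 2007), as is bounding the integer weights of a halfspace (Muroga et al., 1961). Our random smoothing scale resembles precision sampling (Andoni et al., 2011). The memory argument uses the sampling idea of Clarkson (1995), Steinitz reordering as in Eisenbrand and Weismantel (2018), and the leaf-counting bound of Kushilevitz and Mansour (1993). Li et al. (2014) reduce streaming algorithms to linear sketches when deletions are allowed, which our programs need not support. Theorem 3 is a block composition of moment-matched priors, a method familiar from approximate degree (Bun et al., 2018).

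**Limitations.** The results are theoretical, and the constants are too conservative for present benchmark sizes. A factor $\log 2d$ remains open for score rules. For memory, we do not close the gap between $s$ and $s^3\log^2k$. The dependence on the number of answers in Corollary 1 is not claimed to be optimal. Responses must be conditionally independent, and order-dependent procedures are not covered.

## 5 Conclusion

Replacing an oracle by an arbitrary scoring verifier changes the forecasting horizon of best-of-$k$, and of weighted voting over a fixed answer set, by only a constant factor. Below that horizon, no model of reward tails is needed. More elaborate aggregation can shorten the horizon, by an amount controlled by the number of sums or bits the rule retains.

## A The Transfer Theorem

### A.1 Norm calculus

**Lemma 1.** *The following hold for functions of $x\in\Omega$.*

*(a) $\|\cdot\|_\lambda$ is a norm and is nonincreasing in $\lambda$. Moreover, $\|\varphi\varphi'\|_{\lambda+\lambda'}\le\|\varphi\|_\lambda\|\varphi'\|_{\lambda'}$.*

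*(b) The indicator of a finite system of affine equations with integer coefficients has $\|\cdot\|_0\le1$. If $\phi$ is absolutely continuous, then $\|\phi(w\cdot x-y)\|_0\le C(\|\phi\|_{L^2}+\|\phi'\|_{L^2})$ for real $w,y$.*

*(c) If $u$ is real and $\|u\|_2\le\lambda$, then $\|e^{u\cdot x}\|_\lambda\le\exp(\frac12\sum_iu_i)$.*

*(d) If $u\ge0$ and $0<\lambda\le1$, then $\|e^{-u\cdot x}\|_0\le1$ and $\|u\cdot x\|_\lambda\le2\lambda^{-1}\sum_iu_i$.*

*Proof.* The admissible $e_v$ are uniformly bounded on the finite set $\Omega$ and span all functions on it. Together with $e_ve_{v'}=e_{v+v'}$, this gives (a). In particular, the triangle inequality applies to integrals.

Hence a function $\int e^{\mathrm i\xi(w\cdot x-y)}d\nu(\xi)$ has norm at most the total variation of $\nu$. Taking $\nu$ uniform on $[-\pi,\pi]$ handles one integer equation, and products handle systems. Cauchy–Schwarz and Plancherel give the second claim in (b).

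Part (c) follows by taking $v=-\mathrm iu$. For (d), note that $e^{-u\cdot x}=e^{-|u\cdot x|}$, and $e^{-|\cdot|}$ is a characteristic function. Finally, $u\cdot(x-\frac12\mathbf 1)$ is the derivative of $\exp\{\zeta u\cdot(x-\frac12\mathbf 1)\}$ at $\zeta=0$. Cauchy's formula on $|\zeta|=\lambda/\|u\|_2$ bounds its norm by $\|u\|_2/\lambda$. Add the constant $\frac12\sum_iu_i$. □

### A.2 Complex duplication

For $\operatorname{Re}t\ge-1/8$, define

$$\sigma_t(0)=\frac{1+2t}{2(1+t)},\qquad\sigma_t(l)=\frac{t^{l-1}}{2(1+t)^{l+1}}\quad(l\ge1).$$

The generating function is

$$Q_t(\zeta)=\sum_l\sigma_t(l)\zeta^l=1-\frac{1-\zeta}{2(1+t-t\zeta)},$$

so $Q_t(1)=1$ and $Q_t'(1)=1/2$. For real $t\ge0$, $\sigma_t$ is a probability law, and $\sigma_0$ is Bernoulli$(1/2)$. Put

$$\mathcal E_t\varphi=\frac1{p_k}\sum_{x\in\Omega}\varphi(x)\prod_{i=1}^{2k}\sigma_t(x_i),\qquad p_k=4^{-k}\binom{2k}k\ge\frac1{2\sqrt k}.$$

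**Lemma 2.** *Let $L=|1+t|$ and $\lambda_t=L^{-6}/250$. Then $|\mathcal E_t\varphi|\le CL\|\varphi\|_{\lambda_t}$.*

*Proof.* We have $L\ge7/8$ and $|t|\le3L$. Set $\chi(v)=e^{-\mathrm iv/2}Q_t(e^{\mathrm iv})$, so that $\chi'(0)=0$.

For $0<|\theta|\le\pi$, the number $u=(1-e^{\mathrm i\theta})^{-1}$ has real part $1/2$ and modulus at most $\pi/(2|\theta|)$. Since $Q_t(e^{\mathrm i\theta})=1-1/(2(u+t))$,

$$|\chi(\theta)|^2=1-\frac{1/4+\operatorname{Re}t}{|u+t|^2}\le1-\frac{c\theta^2}{L^2}.$$

Next,

$$|1+t|-|t|=\frac{1+2\operatorname{Re}t}{|1+t|+|t|}\ge\frac{3/4}{2L+1}\ge\frac1{5L}.$$

On $|\operatorname{Im}v|\le1/(60L^2)$, we therefore have $|1+t|-|te^{\mathrm iv}|\ge1/(10L)$. On this strip, the series for $Q_t$ converges absolutely and $|\chi|\le CL$. Cauchy's estimate gives $|\chi''|\le CL^5$ on the strip of half that width. For $|\theta|\le\pi$ and $|\xi|\le\lambda_t$, Taylor's formula now yields

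$$|\chi(\theta+\mathrm i\xi)|\le1-\frac{c\theta^2}{L^2}+CL^5(|\theta\xi|+\xi^2)\le\exp\Big(-\frac{c\theta^2}{2L^2}+CL^{12}\xi^2\Big).\tag{2}$$

It suffices to consider $\varphi=e_v$ with $\|\operatorname{Im}v\|_2\le\lambda_t$. Fourier inversion for the constraint $\sum_i(x_i-\frac12)=0$ gives

$$p_k\mathcal E_te_v=\frac1{2\pi}\int_{-\pi}^{\pi}\prod_{i=1}^{2k}\chi(v_i+\theta)\,d\theta.$$

The modulus $|\chi|$ is $2\pi$-periodic. By (2) and Hölder's inequality, the right side has modulus at most $C\int e^{-ck\theta^2/L^2}d\theta\le CL/\sqrt k$. Divide by $p_k$. □

### A.3 Interpolation and duality

*Proof of Theorem 4.* Let $\omega_j(t)$ be $\mathcal E_t$ applied to the indicator that $x$ has exactly $j$ nonzero coordinates. Each $\omega_j$ is bounded and holomorphic on $\operatorname{Re}t\ge-1/8$, and $\omega_j(0)=\mathbf 1\{j=k\}$. For $a\in\mathbb R^k$, define

$$\Psi_a(t)=\frac{\sum_ja_j\omega_j(t)}{(1+t)^{6p+1}},\qquad\|a\|_*=\max\Big\{\max_j|a_j|,\ \sup_{\operatorname{Re}t\ge-1/8}|\Psi_a(t)|\Big\}.$$

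For a task $\mu$, put $a_j(\mu)=\mathbb E_\mu B_jf$. Then $a_k(\mu)=h_f(\mu)$. On $\Omega$, the weight $\prod_i\sigma_t(x_i)$ depends only on the number of nonzero coordinates. Consequently,

$$\sum_ja_j(\mu)\omega_j(t)=\mathbb E_{Z\sim\mu^{2k}}\,\mathcal E_tf_Z.$$

Lemma 2 gives

$$\|a(\mu)\|_*\le C^{p+1}A.\tag{3}$$

We claim that every $a\in\mathbb R^k$ satisfies

$$|a_k|\le Ce^{-cH/k}\max\Big\{\|a\|_*,\ e^{J/2}\max_{j\le b}|a_j|\Big\}.\tag{4}$$

Normalize the maximum to one. For real $t$ with $1+t\ge2k/b$, the weights $\omega_j(t)$ are nonnegative. Their sum is at most $C(1+t)$ by Lemma 2. Under $\sigma_t^{\otimes2k}$, the number of nonzero coordinates is binomial with mean $k/(1+t)\le b/2$. A Chernoff bound gives

$$\sum_{j>b}\omega_j(t)\le2\sqrt k\,e^{-b/6}\le2\sqrt{b(1+t)}\,e^{-b/6}.$$

Thus $|\Psi_a(t)|\le Ce^{-J/7}$ on this real half-line.

Substitute $t=(2k/b)\sin\zeta-1/8$, with $0\le\operatorname{Re}\zeta\le\pi/2$. This strip maps into $\operatorname{Re}t\ge-1/8$, where $|\Psi_a|\le1$. Its right boundary maps into the half-line above. The point $t=0$ corresponds to $\zeta_0=\arcsin(b/(16k))\ge b/(16k)$. Hadamard's three-lines theorem gives

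$$|a_k|=|\Psi_a(0)|\le(Ce^{-J/7})^{2\zeta_0/\pi},$$

which proves (4).

Embed $a$ as $(a,(a_j)_{j\le b})$ in $\mathbb R^k\oplus\mathbb R^b$, equipped with the maximum norm in (4). Hahn–Banach gives a linear functional $\Lambda$ and coefficients $\beta_j$ such that

$$a_k=\Lambda(a)+\sum_{j\le b}\beta_ja_j,\qquad\sup_{\|a\|_*\le1}|\Lambda(a)|+e^{-J/2}\sum_j|\beta_j|\le Ce^{-cH/k}.$$

The bias of $g$ is $|\Lambda(a(\mu))|$, which (3) controls. Finally, $\|g\|_\infty\le\sum_j|\beta_j|$ and $M^{-1/2}\le e^{-J/2}$. □

## B Score Rules

### B.1 A threshold at one scale

Let $\psi(u)=\min\{1,\max\{u,0\}\}$. Write $\psi_\tau(u)=\psi(u/\tau)$ and $n_\tau(u)=\min\{1,u^2/\tau^2\}$. At $\tau=0$, use the limits $\psi_0(u)=\mathbf 1\{u>0\}$ and $n_0(u)=\mathbf 1\{u\ne0\}$.

**Lemma 3.** *For $w\in\mathbb R^{2k}$, $y\in\mathbb R$, $\tau\ge0$, and $0<\lambda\le1$,*

$$\|\psi_\t(w\cdot x-y)\|_\lambda\le C(N/\lambda)^3,\qquad N=1+\sum_in_\tau(w_i),$$

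*where the ramp $\psi_\t$ is $\psi_\tau$.*

*Proof.* By scaling and continuity, it suffices to take $\tau=1$. Let $I=\{i:|w_i|>1\}$ and $\gamma=\lambda/(2\sqrt N)$. Then $|I|\le N$ and $\sum_{i\notin I}w_i^2\le N$. Decompose

$$w\cdot x-y=a(x_I)+r(x),\qquad r(x)=\sum_{i\notin I}w_i(x_i-\tfrac12),$$

where $a$ is affine.

*Small weights.* Lemma 1(c) gives $\|e^{\pm\gamma r}\|_{\lambda/2}\le1$. Apply Lemma 1(b) to $e^{-\gamma u}\psi(u)$, and also use $1-\psi(u)=\psi(1-u)$. For every real constant $a'$, we obtain

$$\|\psi(a'+r)-\mathbf 1\{a'>0\}\|_{\lambda/2}\le C\gamma^{-1}e^{-\gamma|a'|}.\tag{5}$$

*Large weights.* Let $T=\lceil C_0N/\gamma^2\rceil$, where $C_0$ is a sufficiently large constant. Any halfspace restricted to $\{0,\dots,T\}^I$ has an integer representation $u\cdot x_I+u_0>0$ with coefficients bounded by $((N+1)T)^{N+1}$. To see this, require the affine function to be at least one at positive points and at most zero at the others. This system is feasible. It has a vertex because the box affinely spans $\mathbb R^I$. Apply Cramer's rule at that vertex and clear the denominator.

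The values of this integer function on the box lie in $[-D,D]$, for an integer $D\ge2$ with $\log D\le CN\log(NT)$. The indicator of $\{1,\dots,D\}$ in $\mathbb Z/(2D+1)\mathbb Z$ has Fourier $\ell_1$ norm at most $C\log D$. Hence there are $\{0,1\}$-valued functions $E_\pm(x_I)$ such that

$$\|E_\pm\|_0\le CN\log(NT),\qquad E_\pm(x_I)=\mathbf 1\{a(x_I)>\pm T\}\quad\text{if }\|x_I\|_1\le T.$$

*Approximation.* Set

$$\Phi=E_++(E_--E_+)\big[\psi(a+r)-\psi(a+r-2T)\big].$$

By Lemma 1(b), the bracket has $\|\cdot\|_0\le C\sqrt T$. Since $\sqrt T\le CN/\lambda$, we get $\|\Phi\|_0\le C(N/\lambda)^3$.

Write the remainder as

$$\psi(a+r)-\Phi=\sum_{\xi\in\mathbb Z_{\ge0}^I}\mathbf 1\{x_I=\xi\}\Delta_\xi,$$

where $\Delta_\xi$ is obtained by freezing $x_I=\xi$. If $\|\xi\|_1\le T$, then

$$\Delta_\xi=\begin{cases}\psi(a(\xi)+r)-1,&a(\xi)>T,\\ \psi(a(\xi)-2T+r),&-T<a(\xi)\le T,\\ \psi(a(\xi)+r),&a(\xi)\le-T.\end{cases}$$

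By (5), its norm is at most $C\gamma^{-1}e^{-\gamma T}$. For all other $\xi$, (5) gives the bound $C\gamma^{-1}$. In both cases,

$$\|\Delta_\xi\|_{\lambda/2}\le C\gamma^{-1}e^{\gamma(\|\xi\|_1-T)/2}.$$

Multiplying $\mathbf 1\{x_I=\xi\}$ by $\exp\{\gamma\sum_{i\in I}(x_i-\xi_i)\}$ leaves it unchanged. Lemma 1 therefore gives

$$\|\mathbf 1\{x_I=\xi\}\|_{\lambda/2}\le e^{\gamma|I|/2-\gamma\|\xi\|_1}.$$

Summing over $\xi$ bounds the $\|\cdot\|_\lambda$ norm of the remainder by $(C/\gamma)^{N+1}e^{-\gamma T/2}$. This is at most one for large $C_0$. □

### B.2 Choosing the scale from the responses

Fix a score $w$, a threshold $y$, and $K\ge1$. Use an additional response $Z_0$ as a pivot. Write $W_i=w(Z_i)$ and $S=\sum_{i=1}^kW_i$. Given these values, let $\Sigma\ge0$ have distribution function

$$\Pr(\Sigma\le\tau)=\exp\Big\{-\frac1K\sum_{i=1}^kn_\tau(W_i-W_0)\Big\},\qquad\tau\ge0.$$

For each pivot, $\tilde f=\mathbb E_\Sigma\psi_\Sigma(S-y)$ is a rule. Its definition does not involve the task.

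**Lemma 4.** *For every pivot and $0<\lambda\le1$, we have $\|\tilde f\|_\lambda\le CK^3\lambda^{-12}$. If $Z_0,\dots,Z_k$ are iid from any law, then*

$$\mathbb E\big|\tilde f-\mathbf 1\{S>y\}\big|\le CK^{-1/3}.$$

*Proof.* We start with the approximation. Put $V(\tau)=k\,\mathbb En_\tau(W_1-W_0)$. This function is continuous on $[0,\infty)$ and decreases to zero. Also, $\Pr(\Sigma>\tau)\le V(\tau)/K$.

The concentration inequality of Esseen (1968) states that, for iid real summands and $\tau>0$,

$$\sup_y\Pr\{y\le S\le y+\tau\}\le C\,V(\tau)^{-1/2}.$$

Smoothing changes the indicator only when $0<S-y<\Sigma$. If $V(0)\le K^{2/3}$, this has probability at most $K^{-1/3}$. Otherwise choose $\tau$ with $V(\tau)=K^{2/3}$. The probability is then at most $V(\tau)/K+CV(\tau)^{-1/2}\le CK^{-1/3}$.

For the norm, fix $z\in\mathcal Z^{2k}$ and define

$$w_i=w(z_i)-W_0,\qquad u_i(\tau)=n_\tau(w_i),\qquad N(\tau)=\sum_iu_i(\tau).$$

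On $\Omega$, the quantity $U=S-y$ equals $w\cdot x-(y-kW_0)$. The law of $\Sigma$ has an atom at zero and a density on $(0,\infty)$, so

$$\tilde f_z(x)=\psi_0(U)e^{-u(0)\cdot x/K}+\int_0^\infty\psi_\tau(U)e^{-u(\tau)\cdot x/K}\frac{-u'(\tau)\cdot x}{K}\,d\tau.\tag{6}$$

When $N=N(\tau)>0$, let $\rho=\min\{1/K,\lambda/\sqrt N\}$. Since $\|u\|_2\le\sqrt N$, Lemma 1(c) applies to $e^{-\rho u\cdot x}$. Lemma 1(d) applies to $e^{-(1/K-\rho)u\cdot x}$. Thus $\|e^{-u\cdot x/K}\|_\lambda\le e^{-\rho N/2}$. Together with Lemma 3, this gives

$$\|\psi_\tau(U)e^{-u(\tau)\cdot x/K}\|_{2\lambda}\le\Xi(N(\tau)),\qquad\Xi(N)=C\frac{(1+N)^3}{\lambda^3}\big(e^{-N/(2K)}+e^{-\lambda\sqrt N/2}\big).$$

The bound also holds when $N=0$. Lemma 1(d) gives $\|-u'(\tau)\cdot x\|_\lambda\le-2N'(\tau)/\lambda$. Substituting in (6) and changing variables along the monotone function $N$,

$$\|\tilde f_z\|_{3\lambda}\le\sup_{N\ge0}\Xi(N)+\frac2{\lambda K}\int_0^\infty\Xi(N)\,dN\le CK^3\lambda^{-12}.$$

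Replace $\lambda$ by $\lambda/3$. □

### B.3 Main bounds

*Proof of Theorem 1.* The case $b=1$ is trivial after enlarging $C$. Otherwise reserve one observed response as a pivot. Construct $\tilde f_1,\dots,\tilde f_d$ from Lemma 4, and evaluate the multilinear extension of $\Gamma$ at these values. The resulting rule $\tilde f$ satisfies

$$\mathbb E_\mu|f-\tilde f|\le CdK^{-1/3},\qquad\|\tilde f\|_\lambda\le\prod_{l=1}^d\big(1+2\|\tilde f_l\|_{\lambda/d}\big)\le(CdK/\lambda)^{12d}.$$

Conditionally on the pivot, apply Theorem 4 to the other $b-1$ responses. Its coefficients do not depend on the pivot. Since $(b-1)\min\{b-1,\log M\}\ge H/4$,

$$\varepsilon_{M,b}(f)\le CdK^{-1/3}+(C_1dK)^{12d}e^{-c_1H/k}.$$

Take $K=(C_1d)^{-1}e^{c_1H/(24dk)}$. If $K\ge1$, this gives

$$\varepsilon_{M,b}(f)\le Cd^{4/3}e^{-c_1H/(72dk)}.$$

If $K<1$, the same bound is trivial for large $C$. Now use $\varepsilon\le\varepsilon^{3/4}$ for $\varepsilon\le1$. Taking $M\ge e^b$ gives the diameter bound. □

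*Proof of Corollary 1.* Weighted-vote accuracy is determined by comparing the correct answer's total with each other total in both directions. It is therefore a $2(m-1)$-score rule.

For best-of-$k$, attach an independent uniform tie-breaking key to each response. The estimator can generate these keys and average over them. Order any list $z\in\mathcal Z^{2k}$ decreasingly by score, then key, then quality. If the qualities are $q_i$, then

$$f_z=\sum_{i=1}^{2k}q_i(I_{i-1}-I_i),\qquad I_i=\mathbf 1\{x_1=\dots=x_i=0\},\quad I_0=1.$$

Multiplying $I_i$ by $\exp\{-\lambda(x_1+\dots+x_i)/\sqrt i\}$ leaves it unchanged. Hence $\|I_i\|_\lambda\le e^{-\lambda\sqrt i/2}$, and $\|f\|_\lambda\le C\lambda^{-2}$. Apply Theorem 4.

Both models contain pass@k. Use one wrong answer with score one, and give the correct answer score $k$. For pass@k, Zhang et al. (2026, Theorem 4) prove that the minimax expected absolute error is at least $ce^{-CH/k}$ for all $M\ge2$ and $1\le b<k$. This gives both lower bounds. □

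*Proof of Corollary 2.* The claim is trivial for $k\le b$. Otherwise, de Finetti's theorem represents each sequence as a mixture of iid sequences. Apply the diameter bound of Theorem 1 with $d=1$. □

## C Bounded-Memory Rules

### C.1 Interchangeable responses

Use addition for unions of multisets. For multisets of equal size $j\le k$, write $Y\sim Y'$ if $f(Y+X)=f(Y'+X)$ for every multiset $X$ of size $k-j$. This equivalence respects unions of total size at most $k$.

Multisets that lead the program to the same state are equivalent, by symmetry of $f$. There are thus at most $2^s$ classes of each size. We may also assume that $\mathcal Z$ is finite, by identifying responses that have the same transition tables at every step.

Set

$$q=2s+2,\qquad r=2q,\qquad T=r+1.$$

A *block* is a multiset of $2qT$ responses. The definitions and lemmas in this subsection are needed only when $k$ is at least the total size of $r+1$ blocks.

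Call a member of a block *repeatable* if the block is equivalent to a multiset containing $T$ copies of that member. A list of responses $g_1,\dots,g_j$ *absorbs* a response $z$ if there are index sets $A,B\subseteq\{1,\dots,j\}$ with

$$z+\sum_{i\in A}g_i\sim\sum_{i\in B}g_i.\tag{7}$$

**Lemma 5.** *Among any $q$ responses, one is absorbed by the others. More than half the members of any block are repeatable.*

*Proof.* Since $\binom q{s+1}>2^s$, two different index sets of size $s+1$ give equivalent multisets. An index belonging to exactly one of them proves the first claim.

For the second, take any $qT$ members of a block. Among equivalent multisets using only their response values, choose the one with lexicographically smallest multiplicity vector. It has fewer than $q$ distinct values. Otherwise, two different subsets of its support would be equivalent, and exchanging them in one direction would decrease the vector.

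Some value therefore occurs at least $T$ times. Every collection of $qT$ members contains a repeatable member, which proves the claim. □

Fix $g_1,\dots,g_r$. For each absorbed response $z$, choose the first pair $A_z,B_z$ satisfying (7) in some fixed order. Put

$$v(z)=\mathbf 1_{B_z}-\mathbf 1_{A_z}\in\{-1,0,1\}^r,$$

and extend $v$ additively to multisets. The coordinates of $v(X)$ sum to $|X|$.

**Lemma 6.** *Let $Y$ be a union of $r$ blocks, with $g_i$ repeatable in block $i$. Suppose $X,X'$ consist of absorbed responses, $|Y|+|X|\le k$, and $v(X)=v(X')$. Then $Y+X\sim Y+X'$.*

*Proof.* Replace $Y$ by an equivalent multiset containing a separate stock of $T$ copies of each $g_i$.

We use the Steinitz lemma (Grinberg and Sevast'yanov, 1980). It states that vectors in the unit ball of an $r$-dimensional normed space with sum zero can be ordered so that every partial sum has norm at most $r$. Apply it in $\ell_\infty^r$ to the vectors $v(z)$ for $z\in X$ and $-v(z')$ for $z'\in X'$.

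Process the vectors in that order. At $v(z)$, use (7) to consume $z$ and update the stocks. At $-v(z')$, use (7) backwards to create $z'$. Every stock remains at least $T-r=1$, so each exchange is available. Each exchange preserves size and equivalence. At the end, the stocks are restored and $X$ has become $X'$. □

### C.2 Reduction to integer sums

*Proof of Theorem 2.* Consider the following randomized procedure on the $k$ responses. If fewer responses remain than would fill $r+1$ blocks, a round reads and removes them all. Otherwise, a round proceeds as follows:

1. Draw and remove $r$ blocks, sampling uniformly without replacement.
2. Choose a uniformly random repeatable member $g_i$ from each block.
3. Remove the multiset $X$ of all remaining responses absorbed by $g_1,\dots,g_r$, and record only $v(X)$.

*Progress.* Imagine drawing an additional block and a member $g_{r+1}$ before step 3. The list $g_1,\dots,g_{r+1}$ is exchangeable. By Lemma 5, fewer than $q$ of its members fail to be absorbed by the others. Thus $g_{r+1}$ is absorbed with probability at least $1/2$.

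Repeatable members make up more than half of the additional block. Its expected absorbed fraction is therefore at least $1/4$. That block is a uniform sample of the remaining responses. Consequently, after $\ell$ rounds, the probability that anything remains is at most $k(3/4)^\ell$.

Let $\tilde f$ be $f$ times the probability of finishing within $\ell$ rounds. It is a symmetric rule, and

$$\|f-\tilde f\|_\infty\le k(3/4)^\ell.$$

*Norm bound.* Fix $z\in\mathcal Z^{2k}$ and run the procedure on the multiset with multiplicities $x\in\Omega$. Define its transcript to contain:

- each drawn index and its multiplicity just before the draw;
- the chosen members $g_i$;
- the vectors $v(X)$.

A round records $O(s^3)$ integers of magnitude at most $2k$. There are thus at most $\exp(Cs^3\ell\log2k)$ transcripts.

Given a transcript prefix, the remaining multiplicity of index $i$ is either zero or $x_i$ minus a known integer. The total number of remaining responses is also known. The probability of a full transcript is therefore a constant in $[0,1]$ times the indicator of a system of integer affine equations in $x$.

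By Lemma 6, any two inputs producing the same finished transcript lose equivalent multisets in every round. They consequently have the same value of $f$. Summing over finished transcripts and using Lemma 1(b),

$$\|\tilde f\|_0\le\exp(Cs^3\ell\log2k).$$

Theorem 4 with $p=0$ now gives

$$\varepsilon_{M,b}(f)\le k(3/4)^\ell+C\exp\big(Cs^3\ell\log2k-cH/k\big).$$

Take $\ell=\lfloor c'H/(s^3k\log2k)\rfloor$ for a sufficiently small $c'$. If $\ell=0$, the asserted bound is trivial. □

## D Lower Bounds

### D.1 An arbitrary function of one sum

*Proof of Proposition 1.* We use the secret-sharing scheme of Shamir (1979). Let $P$ be a large prime and $\mathcal Z=\mathbb F_P^2$. A task is the uniform law on the graph of a polynomial. Under $F$, the polynomial is uniform among those of degree less than $b$. Under $G$, it is uniform among those of degree at most $b$.

Under both populations, the values at any $b$ distinct points are independent and uniform. The laws of $b$ responses therefore agree.

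Let $f$ indicate that all $b+1$ responses lie on the graph of a polynomial of degree less than $b$. Then $\theta_f(F)=1$. Under $G$, acceptance requires a repeated first coordinate or a zero leading coefficient. Hence $\theta_f(G)\le(1+\binom{b+1}2)/P$.

Finally, give the $l$-th element of $\mathcal Z$ the score $(b+2)^l$. The sum of $b+1$ scores determines the multiset, and therefore determines $f$. □

### D.2 Many sums or many bits

*Proof of Theorem 3.* Let $B=\lceil(e+\log(1/\eta))J\rceil$. Replace $d$ by $\min\{d,B\}$. If the result is below a sufficiently large constant $d_0(\eta)$, replace it by one. After adjusting $C_\eta$, we still have $k\ge C_\eta H/d$. Put

$$D=\lceil10B/d\rceil\le11B/d,\qquad\kappa=\eta/80,\qquad a=(\kappa/(3D))^2.$$

*Two priors.* Chebyshev's extremal inequality shows that every polynomial $u$ of degree at most $D$ satisfies

$$|u(0)|\le\cosh\Big(D\operatorname{arccosh}\frac{1+a}{1-a}\Big)\max_{[a,1]}|u|\le e^\kappa\max_{[a,1]}|u|.$$

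By Hahn–Banach, evaluation at zero is represented on these polynomials by a signed measure $\rho$ on $[a,1]$ of total variation at most $e^\kappa$. The measures $\delta_0+\rho^-$ and $\rho^+$ have equal mass. Normalize them to obtain priors $\Lambda_0$ and $\Lambda_1$. These agree on their first $D$ moments, and

$$\Lambda_0(\{0\})\ge1-\kappa,\qquad\Lambda_1([a,1])=1.$$

*The populations.* For $d\ge d_0$, the Gilbert–Varshamov bound gives a binary linear code $\mathcal C$ of dimension at most $\lceil d/2\rceil$ and dual distance greater than $d/10$. Any $\lfloor d/10\rfloor$ coordinates of a uniform codeword are independent fair bits.

Under $F$, draw $\xi$ uniformly from $\mathcal C$. Under $G$, draw it uniformly from $\{0,1\}^d$. For $d=1$, instead take $\mathcal C=\{1\}$, with $\xi=1$ under $F$ and $\xi=0$ under $G$.

Given $\xi$, define a task by drawing independent $p_l\sim\Lambda_{\xi_l}$. A response is blank with probability $1-J/b$. Otherwise, it consists of a uniform index $l\in\{1,\dots,d\}$ and a Bernoulli$(p_l)$ bit.

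*The rule.* Let $Y_l$ indicate that $(l,1)$ occurs among the $k$ responses. Let $f$ indicate that $Y$ is within Hamming distance $d/40$ of $\mathcal C$. This is both a $d$-score rule and a $d$-bit rule.

If $\xi_l=0$, then $\Pr(Y_l=1)\le\kappa$. If $\xi_l=1$, then

$$\Pr(Y_l=0)\le\exp\Big(-\frac{kJa}{bd}\Big)\le\kappa$$

for large $C_\eta$, because $a$ is at least a constant depending on $\eta$ times $d^2/J^2$. By Markov's inequality, $Y$ is within distance $d/40$ of $\xi$ except with probability $\eta/2$. Hence $\theta_f(F)\ge1-\eta$.

Under $G$, the volume bound for Hamming balls gives

$$\Pr\{\operatorname{dist}(\xi,\mathcal C)\le d/20\}\le2^{\lceil d/2\rceil+0.29d-d}\le\eta/2$$

when $d\ge d_0$. This probability is zero when $d=1$. Thus $\theta_f(G)\le\eta$.

*Indistinguishability.* For one task, condition on the pattern of blanks and indices, which has the same law under both populations. Suppose at most $B$ responses are nonblank. Then fewer than $d/10$ indices occur more than $D$ times, and their coordinates of $\xi$ have the same joint law under $F$ and $G$. At every other index, moment matching makes the law of the observed bits independent of $\xi_l$. The two conditional response laws are therefore equal.

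If $J=b$, there are always at most $B$ nonblank responses, so the bank laws coincide. Otherwise $J=\log M$, and their total variation is at most

$$M\Pr\{\mathrm{Binomial}(b,J/b)>B\}\le Me^{(e-1)J-B}\le\eta.\qquad\square$$
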